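# On Matching Pursuit and Reinforced Random Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching pursuit examines all $N$ atoms of a dictionary before each step. Random pursuit examines one, and its known affine invariant rates are worse by at least a factor of the dimension. We ask whether this loss is caused by sampling or only by the choice of distribution. For coordinate descent on a quadratic, some fixed distribution attains the steepest rate up to a factor $\pi/2$. For general convex objectives, every fixed distribution can lose a factor of order $N$. We then give a sampling rule that favors atoms according to their past progress. With one directional derivative per iteration and no momentum, it converges on smooth convex objectives at rate $\mathcal O(1/t+N^3/t^3)$. After $N^{3/2}$ iterations, this is the rate of matching pursuit with an exact oracle, up to an absolute constant. We prove matching lower bounds for both terms.

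## 1. Introduction

We study the problem

$$\min_{x\in\operatorname{lin}(\mathcal A)} f(x),\tag{1}$$

where $f$ is smooth and convex, and $\mathcal A=\{\pm z_1,\dots,\pm z_N\}$, $N\ge2$, is a set of atoms in a Hilbert space. A pursuit method selects an index $i_t$ and updates

$$x_{t+1}=x_t-\tfrac1L\langle\nabla f(x_t),z_{i_t}\rangle z_{i_t}.\tag{2}$$

We call the evaluation of one slope $\langle\nabla f(x),z_i\rangle$ a *probe*. Matching pursuit (MP) selects the steepest atom, which takes $N$ probes. Random pursuit (RP) samples an atom and needs one. When the atoms are the coordinate vectors, these methods are steepest and random coordinate descent (CD).

Locatello et al. (2018) analyze both methods together by treating a sampled atom as an inexact answer of the linear minimization oracle (LMO). Their rates for RP depend on the sampling distribution, which they leave free. This suggests a question: *can the distribution be chosen so well that the LMO becomes unnecessary?* Our contributions are the following.

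- On quadratics, a fixed distribution recovers the linear rate of steepest CD up to a factor $\pi/2$. This fails for general convex objectives.
- We introduce *reinforced* RP, which learns its distribution from its own steps. It reaches expected error $\varepsilon$ in $\mathcal O(K+NK^{1/3})$ probes. Here $K=LR^2/\varepsilon$, and $R$ is the level set radius or a bound on the initial distance, in the atomic norm. MP needs $\mathcal O(NK)$ probes and accelerated RP needs $\mathcal O(N\sqrt K)$.
- We give the corresponding linear rate.
- We show that $K+NK^{1/3}$ is optimal among selection rules. For $K\le N^{3/2}$, momentum cannot improve it either.

**Related Work:** MP is due to Mallat and Zhang (1993). Nesterov (2012) analyzed random CD, and Nutini et al. (2015) showed that the steepest rule can be $N$ times faster than uniform sampling. The cost of the LMO has been reduced by subsampling (Kerdreux et al., 2018), by reusing active atoms (Combettes and Pokutta, 2019), and by nearest neighbor search for structured objectives (Karimireddy et al., 2019). Dai et al. (2014) optimize a fixed distribution by semidefinite programming.

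The closest works adapt the distribution online. Glasmachers and Dogan (2013) raise the frequency of coordinates that made progress, without a better worst-case rate. Stich et al. (2017) track bounds on the gradient and guarantee the rate of uniform sampling. Salehi et al. (2018) use stale estimates of progress, and their guarantee depends on how accurate these remain. Adversarial bandits have been used to select weak learners in boosting (Busa-Fekete and Kégl, 2010) and coordinates in non-smooth optimization (Namkoong et al., 2017). To our knowledge, no earlier rule attains the steepest rate on general smooth convex objectives with one probe per step.

Our rule combines reinforcement by accumulated payoffs (Roth and Erev, 1995) with a scale-free form of exponential weights (Auer et al., 2002).

**Notation:** The atomic norm is $\|x\|_{\mathcal A}=\min\{\|c\|_1: x=\sum_ic_iz_i\}$. Let $\mu_{\mathcal A}$ and $L_{\mathcal A}$ be the best constants for which, on $\operatorname{lin}(\mathcal A)$,

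$$\tfrac{\mu_{\mathcal A}}2\|y-x\|_{\mathcal A}^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac{L_{\mathcal A}}2\|y-x\|_{\mathcal A}^2 .$$

The algorithms are given a positive $L\ge L_{\mathcal A}$. We assume that (1) has a minimizer $x^\star$ with value $f^\star$, and write

$$\varepsilon_t=f(x_t)-f^\star,\qquad R_{\mathcal A}=\sup\{\|x-x^\star\|_{\mathcal A}: x\in\operatorname{lin}(\mathcal A),\ f(x)\le f(x_0)\}.$$

Constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ are absolute. The appendix contains the proofs.

## 2. Revisiting Random Pursuit

Locatello et al. (2018) prove that MP with an exact LMO satisfies

$$\varepsilon_{t+1}\le\frac{2LR_{\mathcal A}^2}{t+2},\qquad \varepsilon_{t+1}\le\Big(1-\frac{\mu_{\mathcal A}}L\Big)\varepsilon_t.\tag{3}$$

For RP with distribution $p$, they obtain (3) in expectation with $L$ replaced by $L/\hat\delta^2$, where

$$\hat\delta^2=\min_{0\ne d\in\operatorname{lin}(\mathcal A)}\frac{\sum_ip_i\langle d,z_i\rangle^2}{\max_i\langle d,z_i\rangle^2}.$$

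No choice of $p$ closes this gap. If $\hat\delta>0$, then $\tilde P=\sum_ip_iz_iz_i^\top$ is invertible on $\operatorname{lin}(\mathcal A)$, and

$$\hat\delta^{-2}=\max_iz_i^\top\tilde P^{-1}z_i\ge\sum_ip_iz_i^\top\tilde P^{-1}z_i=\dim\operatorname{lin}(\mathcal A).$$

However, $\hat\delta$ compares the two methods at every point, including points where MP does far better than (3). Matching (3) is a weaker requirement.

### 2.1 Fixed Distributions on Quadratics

**Theorem 1.** *Let $f$ be a quadratic with $\mu_{\mathcal A}>0$. There is a distribution $p$, depending only on the atoms and the Hessian, for which RP satisfies*

$$\mathbb E[\varepsilon_{t+1}\mid x_t]\le\Big(1-\frac{\mu_{\mathcal A}}{G\,L}\Big)\varepsilon_t .$$

*Here $G=\pi/2$ if $z_1,\dots,z_N$ are linearly independent, and $G=2+2\ln N$ in general.*

**Relation to Coordinate Descent.** For coordinate atoms and Hessian $H$, we have $1/\mu_{\mathcal A}=\max_{s\in\{\pm1\}^N}s^\top H^{-1}s$. Choosing the best distribution is dual to the semidefinite relaxation of this problem. The factor $\pi/2$ is the gap of that relaxation, given by the little Grothendieck inequality (Rietz, 1974; Nesterov, 1998).

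### 2.2 Fixed Distributions on Convex Objectives

For linear rates we only need the growth condition

$$f(x)-f^\star\ge\tfrac{L}{2\kappa}\|x-x^\star\|_{\mathcal A}^2\qquad\text{on }\operatorname{lin}(\mathcal A).\tag{4}$$

Strong convexity implies (4) with $\kappa=L/\mu_{\mathcal A}$.

**Proposition 2.** *Take the coordinate atoms in $\mathbb R^N$ and any $\kappa\ge2N$. There is a convex $f$ with $L_{\mathcal A}\le L$, satisfying (4), on which RP with any fixed distribution has a non-optimal starting point such that*

$$\mathbb E\,\varepsilon_t\ge\Big(1-\frac4{N\kappa}\Big)^t\varepsilon_0\qquad\text{for all }t.$$

In general, then, the distribution must depend on the iterates.

## 3. Reinforcing Random Pursuit

We represent the iterate as $x(c)=x_0+\sum_ic_iz_i$ and start at $c=0$. The method runs in *epochs*. Each epoch starts from the output of the previous one and learns its distribution afresh. We allow a penalty $\lambda\ge0$ and set

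$$F(c)=f(x(c))+\lambda\|c\|_1 .$$

The penalty is used only in Section 3.3. For $\lambda=0$, the update below is exactly (2).

> **Algorithm 1: One Epoch of Reinforced Random Pursuit**
>
> 1. **input** $c^0\in\mathbb R^N$, length $T$, penalty $\lambda$
> 2. **init** $b=\ln(N+1)$, $S_0=0$, and $a=w=0\in\mathbb R^N$
> 3. **for** $t=0,\dots,T-1$
> 4. $\quad$ Set $p_{t,i}=\frac13\Big(\frac1N+\frac{a_i}{S_t}+\frac{w_i}{S_t^b}\Big)$, or $p_{t,i}=\frac1N$ if $S_t=0$
> 5. $\quad$ Sample $i=i_t$ from $p_t$ and probe $g=\langle\nabla f(x(c^t)),z_i\rangle$
> 6. $\quad$ $\gamma_t:=\arg\min_\gamma\{g\gamma+\frac L2\gamma^2+\lambda|c^t_i+\gamma|\}$
> 7. $\quad$ Obtain $c^{t+1}$ by adding $\gamma_t$ to entry $i$ of $c^t$
> 8. $\quad$ $S_{t+1}:=S_t+\gamma_t^2$, $\quad a_i:=a_i+\gamma_t^2$, $\quad w_i:=w_i+S_{t+1}^b-S_t^b$
> 9. **end for**

Since $\sum_ia_i=S_t$ and $\sum_iw_i=S_t^b$, line 4 defines a distribution. Two binary sum trees implement the sampling in $\mathcal O(\log N)$ operations. The method sees only slopes along atoms, so it is affine invariant.

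The uniform part of $p_t$ discovers atoms. The second part gives each atom its share of the guaranteed progress so far. The third part favors recent progress, which avoids a factor $\log N$ in the rate.

All our rates follow from one lemma. Write $e_t=F(c^t)-\min F$.

**Lemma 3.** *Algorithm 1 never increases $F$. Let $K\ge1$, and suppose that some minimizer $u$ of $F$ satisfies $L\|c^0-u\|_1^2\le Ke_0$. If*

$$T\ge T(K):=\big\lceil2000\,(K+NK^{1/3})\big\rceil,$$

*then $\mathbb E\,e_T\le\frac45e_0$.*

**Discussion.** The steepest atom can change at every step, and the algorithm does not try to track it. The vector $u-c^0$, in contrast, is fixed during the epoch. If the error stays large, convexity forces the atoms in this vector to have large slopes on average. It therefore suffices to compete with fixed atoms, which a bandit rule can do.

The remaining cost comes from atoms whose slope grows while their probability is still small. Each atom can be overlooked in this way for only $\mathcal O(N)$ iterations in expectation. The loss in each such iteration is capped by $e_0$, and this cap produces the exponent $1/3$.

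### 3.1 Sublinear Rate

**Theorem 4.** *Take $\lambda=0$ and run $13$ epochs of each length $1,2,4,\dots$. After $t\ge1$ iterations in total,*

$$\mathbb E\,\varepsilon_t=\mathcal O\Big(LR_{\mathcal A}^2\Big(\frac1t+\frac{N^3}{t^3}\Big)\Big).$$

**Relation to the MP Sublinear Rate.** Like MP, this method needs no parameter other than $L$. For $t\ge N^{3/2}$ it has the rate (3) up to an absolute constant, while each iteration uses one probe instead of $N$. Nothing is assumed about the geometry of the atoms.

### 3.2 Linear Rate

**Theorem 5.** *Assume (4). After $k$ epochs of length $T(2\kappa)$ with $\lambda=0$, the expected error is at most $(4/5)^k\varepsilon_0$. Thus expected error $\varepsilon\le\varepsilon_0/2$ is reached in*

$$\mathcal O\big((\kappa+N\kappa^{1/3})\log(\varepsilon_0/\varepsilon)\big)\quad\text{probes.}$$

**Relation to Steepest Coordinate Descent.** For coordinate atoms we can take $\kappa=L/\mu_1$, where $\mu_1$ is the strong convexity constant in the $\ell_1$-norm. When $\kappa\ge N^{3/2}$, our number of *partial derivatives* has the same order as the number of *steepest steps* in the bound of Nutini et al. (2015). The epoch length requires an upper bound on $\kappa$.

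### 3.3 From Level Sets to the Initial Distance

The radius $R_{\mathcal A}$ can be large or infinite even when the solution is sparse. We remove it by decreasing the penalty geometrically, as in homotopy methods (Xiao and Zhang, 2013).

**Theorem 6.** *Let $\rho\ge\|x^\star-x_0\|_{\mathcal A}$ and $\varepsilon>0$ be given, with $K=L\rho^2/\varepsilon\ge1$. There is an explicit schedule of epochs that reaches expected error at most $\varepsilon$ in $\mathcal O(K+NK^{1/3})$ probes.*

**Relation to Accelerated Methods.** Accelerated random CD on the coefficients (Lee and Sidford, 2013) needs $\mathcal O(N\sqrt K)$ probes in terms of the same parameters. Theorem 6 improves this for $1\ll K\ll N^2$. At $K=N^{3/2}$, for example, the bounds are:

| Method | Probes |
|---|---|
| MP, or RP with uniform sampling | $N^{5/2}$ |
| Accelerated RP | $N^{7/4}$ |
| Reinforced RP | $N^{3/2}$ |

The entry for MP assumes $R_{\mathcal A}=\mathcal O(\rho)$. The bounds for uniform sampling depend on the Euclidean norm of the optimal coefficients, so they improve when these are dense.

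Cubic rates in the $\ell_1$-radius have been considered for full-gradient methods under Euclidean smoothness (Guzmán, 2015). That smoothness constant can be $N$ times larger than $L_{\mathcal A}$. Under $\ell_1$-smoothness, deterministic minimization over the $\ell_1$-ball in high dimension requires $\sqrt K$ gradients up to a logarithm (Guzmán and Nemirovski, 2015).

## 4. Lower Bounds

Following Carmon et al. (2020), call a possibly randomized method *zero-respecting* if its probe points and its output lie in

$$x_0+\operatorname{span}\{z_i:\text{an earlier probe of }z_i\text{ returned a nonzero value}\}.$$

This class contains Algorithm 1 and every selection rule for (2) that is implemented with probes. It also contains the accelerated methods of Locatello et al. (2018).

**Theorem 7.** *Take the coordinate atoms in $\mathbb R^N$, $x_0=0$, and $K=L\rho^2/\varepsilon\ge12$. Consider a method with a fixed budget that reaches expected error at most $\varepsilon$ on every convex quadratic with $L_{\mathcal A}\le L$ and $\|x^\star\|_{\mathcal A}\le\rho$.*

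1. *If it is zero-respecting, it needs $\Omega(N\min\{K^{1/3},N\})$ probes.*
2. *If it moves only by lines 6–7 of Algorithm 1, with any indices and penalties, it needs more than $K/24$ steps.*

*The hard instances satisfy $3\varepsilon\le\varepsilon_0\le6\varepsilon$ and $L/\mu_{\mathcal A}\le K+N$.*

**Discussion.** The term $K$ dominates $NK^{1/3}$ once $K\ge N^{3/2}$. Theorems 6 and 7 therefore determine the probe complexity of pursuit with these updates:

$$\Theta(K+NK^{1/3}).$$

For $K\le N^{3/2}$, this is also the complexity of the whole zero-respecting class.

The hard instances have $LR_{\mathcal A}^2/\varepsilon\le12(K+N)$. For $K\ge N$, they show that Theorem 4 is tight, including its threshold $N^{3/2}$. They also show that the cost of one constant-factor reduction in Theorem 5 is optimal.

## 5. Conclusions

Sampling can recover the worst-case rates of the steepest rule. A fixed distribution suffices for CD on quadratics. A learned one suffices for all smooth convex objectives and all finite atom sets, at an additive cost that is optimal. Our results are theoretical, and we have not optimized the constants. The probe complexity of methods with momentum for $K>N^{3/2}$ remains open.

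# Appendix

## A. Fixed Distributions

### A.1 Proof of Theorem 1

Give $\operatorname{lin}(\mathcal A)$ the inner product defined by the Hessian, and move the origin to $x^\star$. Directional derivatives are unchanged, and now $f(x)-f^\star=\frac12\|x\|^2$. Since $\mu_{\mathcal A}\|x\|_{\mathcal A}^2\le\|x\|^2\le\|x\|_{\mathcal A}\max_i|\langle x,z_i\rangle|$, we have

$$\mu_{\mathcal A}\|x\|^2\le\max_i\langle x,z_i\rangle^2.\tag{5}$$

Step (2) decreases $f$ by at least $\langle x_t,z_{i_t}\rangle^2/(2L)$. The best distribution therefore contracts the expected error by a factor at most $1-\bar\mu/L$, where, by the minimax theorem,

$$\bar\mu:=\max_p\lambda_{\min}\Big(\sum_ip_iz_iz_i^\top\Big)=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \max_i\ z_i^\top Xz_i .$$

Take an optimal $X$ and a centered Gaussian vector $\xi$ with covariance $X$. Then $\mathbb E\|\xi\|^2=1$, and $\langle\xi,z_i\rangle$ has variance $\sigma_i^2\le\bar\mu$. By (5) and the Gaussian tail bound,

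$$\mu_{\mathcal A}\le\mathbb E\max_i\langle\xi,z_i\rangle^2\le\bar\mu\int_0^\infty\min\{1,Ne^{-s/2}\}\,ds=(2+2\ln N)\bar\mu .$$

For linearly independent atoms we use the rounding argument of Rietz (1974). Define $y$ by $\langle y,z_i\rangle=\sigma_i\operatorname{sign}\langle\xi,z_i\rangle$ for all $i$. Gaussian regression gives $\mathbb E[\xi\langle y,z_i\rangle]=\sqrt{2/\pi}\,Xz_i$, so $\mathbb E[\xi y^\top]=\sqrt{2/\pi}\,X$. Taking traces and applying Cauchy–Schwarz yields $\mathbb E\|y\|^2\ge2/\pi$. On the other hand, (5) gives $\mu_{\mathcal A}\|y\|^2\le\bar\mu$. Hence $\bar\mu\ge\frac2\pi\mu_{\mathcal A}$. ∎

### A.2 Proof of Proposition 2

Let $\sigma=2L/\kappa$ and

$$f(x)=\min_y\Big\{\tfrac\sigma2\|y\|_1^2+\tfrac L2\|x-y\|_2^2\Big\}.$$

This Moreau envelope is convex and has an $L$-Lipschitz gradient, so $L_{\mathcal A}\le L$. From $\|x\|_1\le\|y\|_1+\sqrt N\|x-y\|_2$ and Cauchy–Schwarz,

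$$\|x\|_1^2\le2f(x)\Big(\frac1\sigma+\frac NL\Big)\le\frac{2\kappa}Lf(x).$$

This is (4) with $x^\star=0$.

Start on a coordinate axis $i$ with $p_i\le1/N$. The function is even in each coordinate, so all other partial derivatives vanish on this axis and the iterates stay on it. By homogeneity, $f$ equals $\frac{\sigma'}2x_i^2$ there, with $\sigma'\le\sigma$. The error changes only when $i$ is drawn, and it is then multiplied by $(1-\sigma'/L)^2\ge1-4/\kappa$. ∎

## B. One Epoch of Reinforced Random Pursuit

Write $a_{t,i}$ and $w_{t,i}$ for the values at the start of iteration $t$, and put $S=S_T$. Note that $b>1$ and $p_{t,i}\ge1/(3N)$.

### B.1 A Pathwise Property of the Sampling Rule

**Lemma 8.** *On every run and for every $i$, the set $\{t<T:i_t=i\}$ can be partitioned into $I_i^1,I_i^2,I_i^3$ such that*

$$\sum_{t\in I_i^1}\frac{\gamma_t^2}{p_{t,i}}\le15S,\qquad\sum_{t\in I_i^2}\frac{|\gamma_t|}{p_{t,i}}\le9b^2\sqrt{NS},\qquad\sum_{t\in I_i^3}\frac1{p_{t,i}}\le6N .$$

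*Proof.* If $S=0$, put every iteration in $I_i^1$. Otherwise fix $i$, drop it from the notation, and call $t$ a *visit* if $i_t=i$.

*Large steps.* The sequence $q_t=1/N+a_t/S$ is nondecreasing, and $p_t\ge q_t/3$. Let $I^3$ consist of the visits with $\gamma_t^2>Sq_t$. Each of them at least doubles $q_t$, so

$$\sum_{t\in I^3}\frac1{p_t}\le3N\sum_{k\ge0}2^{-k}=6N.$$

Every other visit satisfies

$$\gamma_t^2/p_t\le3S.\tag{6}$$

*A potential.* The sequence $\omega_t=w_t+S_t^b/N$ is nondecreasing, and $\omega_t\le3p_tS_t^b$. At a visit with $S_t>0$, convexity of $s\mapsto s^b$ gives $\omega_{t+1}-\omega_t\ge bS_t^{b-1}\gamma_t^2$. Thus

$$\frac{\omega_{t+1}}{\omega_t}\ge1+y_t,\qquad y_t:=\frac{b\gamma_t^2}{3p_tS_t}.$$

Fix $\sigma\in(0,S]$. We have $\omega_t\ge\sigma^b/N$ as soon as $S_t\ge\sigma$, and $\omega_T\le(1+1/N)S^b$. Since $b=\ln(N+1)$, telescoping gives

$$\sum_{\text{visits with }S_t\ge\sigma}\ln(1+y_t)\le b\Big(1+\ln\frac S\sigma\Big).\tag{7}$$

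Integrating over $\sigma\in(0,S]$, we obtain

$$\sum_{\text{visits with }S_t>0}S_t\ln(1+y_t)\le2bS.\tag{8}$$

*Intermediate steps.* Let $I^2$ consist of the visits outside $I^3$ with $S_t\ge S/N$ and $y_t>1$. By (7) with $\sigma=S/N$, there are at most $b(1+\ln N)/\ln2\le3b^2$ of them. By (6), each satisfies $|\gamma_t|/p_t\le\sqrt{3S\cdot3N}$. This proves the second bound.

*Small steps.* Let $I^1$ consist of the remaining visits. Those with $S_t\ge S/N$ have $y_t\le1$, and hence $\ln(1+y_t)\ge y_t\ln2$. By (8), they contribute at most $6S/\ln2\le9S$ to the first sum.

Among those with $S_t<S/N$, at most one has $S_{t+1}\ge S/N$. It contributes at most $3S$ by (6). The squared steps of the others sum to at most $S/N$, so they also contribute at most $3S$. The total is at most $15S$. ∎

### B.2 Proof of Lemma 3

For each $i$, let $g_{t,i}=\langle\nabla f(x(c^t)),z_i\rangle$, and let $\gamma_{t,i}$ be the step that line 6 would take if $i$ were drawn. Define

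$$d_{t,i}=-g_{t,i}\gamma_{t,i}-\tfrac L2\gamma_{t,i}^2+\lambda|c_i^t|-\lambda|c_i^t+\gamma_{t,i}| .$$

These quantities are determined before $i_t$ is drawn.

**Descent.** By optimality in line 6, $-(g_{t,i}+L\gamma_{t,i})$ is a subgradient of $\lambda|\cdot|$ at $c_i^t+\gamma_{t,i}$. For every $v\in\mathbb R$, this gives

$$g_{t,i}(c_i^t-v)+\lambda|c_i^t|-\lambda|v|\le d_{t,i}-\tfrac L2\gamma_{t,i}^2+L\gamma_{t,i}(v-c_i^t).\tag{9}$$

Taking $v=c_i^t$ shows that $d_{t,i}\ge\frac L2\gamma_{t,i}^2$. Smoothness and $\|z_i\|_{\mathcal A}\le1$ give $e_{t+1}\le e_t-d_{t,i_t}$. So $F$ never increases, and we may assume $e_0>0$. With $\Delta=e_0-\mathbb E\,e_T$, we have

$$\tfrac L2\,\mathbb ES\le\mathbb E\sum_td_{t,i_t}\le\Delta,\qquad\text{and}\qquad S\le\frac{2e_0}L\ \text{ on every run}.\tag{10}$$

**Decomposition of the error.** Put $r_i=|u_i-c_i^0|$ and $R=\sum_ir_i$, so that $LR^2\le Ke_0$. Sum (9) over $i$ with $v=u_i$. Convexity of $f$ and the triangle inequality give

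$$e_t\le\underbrace{\sum_id_{t,i}}_{U_t}+\underbrace{L\sum_i|\gamma_{t,i}|\,|c_i^t-c_i^0|}_{V_t}+\underbrace{\sum_i\min\{Lr_i|\gamma_{t,i}|,\ e_0\}}_{W_t}.\tag{11}$$

The cap in $W_t$ is valid because, if it is active for some $i$, the right side is already at least $e_0\ge e_t$.

**The term $U_t$.** Since $p_{t,i}\ge1/(3N)$, (10) gives $\mathbb E\sum_tU_t\le3N\Delta$.

**The term $V_t$.** Let $n_{t,i}$ be the number of draws of $i$ before iteration $t$. By Cauchy–Schwarz and line 4,

$$|c_i^t-c_i^0|^2\le n_{t,i}a_{t,i}\le3n_{t,i}p_{t,i}S_t .$$

As $\sum_in_{t,i}=t$, it follows that $V_t\le L(\sum_ip_{t,i}\gamma_{t,i}^2)^{1/2}(3tS_t)^{1/2}$. We also have $\mathbb E\sum_t\sum_ip_{t,i}\gamma_{t,i}^2=\mathbb ES$. Cauchy–Schwarz over time and randomness now yields

$$\mathbb E\sum_tV_t\le L\,(\mathbb ES)^{1/2}\big(\tfrac32T^2\,\mathbb ES\big)^{1/2}\le\sqrt6\,T\Delta .$$

**The term $W_t$.** Conditioning on the past at each iteration gives

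$$\mathbb E\sum_tW_t=\mathbb E\sum_i\sum_{t:\,i_t=i}\frac{\min\{Lr_i|\gamma_t|,e_0\}}{p_{t,i}},\qquad\mathbb E\sum_{t:\,i_t=i}\frac1{p_{t,i}}=T .$$

We now split the inner sum by Lemma 8. The partition depends on the whole run, but we use it only for pathwise upper bounds.

- On $I_i^1$, Cauchy–Schwarz gives
$$\sum_{t\in I_i^1}\frac{|\gamma_t|}{p_{t,i}}\le\Big(15S\sum_{t:\,i_t=i}\frac1{p_{t,i}}\Big)^{1/2}.$$
By (10) and Jensen's inequality, these sets contribute at most $LR\sqrt{30Te_0/L}\le e_0\sqrt{30KT}$ in expectation.

- The sets $I_i^2$ contribute at most $9b^2LR\sqrt{NS}\le9b^2e_0\sqrt{2NK}$.

- On $I_i^3$, use $\min\{\alpha,e_0\}\le\alpha^{2/3}e_0^{1/3}$ and $\gamma_t^2\le a_{T,i}$. By Hölder's inequality, these sets contribute at most
$$6N(L^2e_0)^{1/3}\sum_ir_i^{2/3}a_{T,i}^{1/3}\le6N(L^2e_0R^2S)^{1/3}\le6Ne_0(2K)^{1/3}.$$

**Conclusion.** Let $\theta=\mathbb E\,e_T/e_0$, so that $\Delta=(1-\theta)e_0$. Sum (11) over $t<T$, use $e_T\le e_t$, take expectations, and divide by $Te_0$:

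$$\theta\le\Big(\sqrt6+\frac{3N}T\Big)(1-\theta)+\sqrt{\frac{30K}T}+\frac{9b^2\sqrt{2NK}}T+\frac{6N(2K)^{1/3}}T .$$

The inequality $\ln s\le\frac8es^{1/8}$ and $N+1\le\frac32N$ give $b^2\le10N^{1/4}$. Moreover,

$$N^{3/4}K^{1/2}=K^{1/4}(NK^{1/3})^{3/4}\le K+NK^{1/3}\le T/2000 .$$

The last three terms are therefore at most $0.123$, $0.064$ and $0.004$. Since $K\ge1$, the first coefficient is at most $3$. Thus $\theta\le3(1-\theta)+\frac15$, which gives $\theta\le\frac45$. ∎

## C. Convergence Rates

For $\lambda=0$, add to $c^0$ a minimal $\ell_1$-representation of $x^\star-x(c^0)$. This gives a minimizer $u$ of $F$ with

$$\|c^0-u\|_1=\|x(c^0)-x^\star\|_{\mathcal A}.\tag{12}$$

### C.1 Proof of Theorem 4

We may assume $0<R_{\mathcal A}<\infty$. Define

$$\phi(T)=LR_{\mathcal A}^2\max\{4000/T,\ (4000N/T)^3\}.$$

The iterates stay in the initial level set, where the error is at most $LR_{\mathcal A}^2/2$.

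If an epoch of length $T$ starts with $e_0\ge\phi(T)$, then by (12) Lemma 3 applies with $K=LR_{\mathcal A}^2/e_0\ge2$. Otherwise $e_T\le e_0<\phi(T)$. In both cases, conditionally on the start of the epoch,

$$\mathbb E\,e_T\le\tfrac45e_0+\tfrac15\phi(T).$$

Let $E_j$ be the expected error after the epochs of length $2^j$. Since $(4/5)^{13}<1/16$, we get $E_j\le E_{j-1}/16+\phi(2^j)$. Also $E_0\le\phi(1)$ and $\phi(2^{j-1})\le8\phi(2^j)$. Induction gives $E_j\le2\phi(2^j)$.

For $t\ge13$, the last completed group of epochs has $2^j\ge t/52$. Monotonicity then gives $\mathbb E\,\varepsilon_t\le2\phi(t/52)$. For $t<13$, use $\varepsilon_t\le LR_{\mathcal A}^2/2$. ∎

### C.2 Proof of Theorem 5

By (4) and (12), $L\|c^0-u\|_1^2\le2\kappa e_0$ at the start of every epoch. Smoothness gives $\kappa\ge1$. Apply Lemma 3 with $K=2\kappa$ to each epoch in turn. ∎

### C.3 Proof of Theorem 6

Set

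$$J=\lceil\log_2(5K)\rceil,\qquad\eta_j=2^{-j}L\rho^2,\qquad\lambda_j=\frac{\eta_j}{2\rho}.$$

Stage $j=1,\dots,J$ consists of $7(J-j+1)$ epochs with penalty $\lambda_j$ and length $T(50\cdot2^j)$. The total number of probes is

$$\sum_{j=1}^J(J-j+1)\,\mathcal O(2^j+N2^{j/3})=\mathcal O(K+NK^{1/3}).$$

Let $H_j(c)=f(x(c))-f^\star+\lambda_j\|c\|_1$. This quantity bounds the error. It increases neither within a stage nor when the stage changes. Say that stage $j$ *succeeds* if it ends with $H_j\le\eta_j$. Since $H_0(0)\le L\rho^2/2$, we regard stage $0$ as successful.

Condition on a history in which all stages before $j$ succeeded. Then $H_j\le2\eta_j$ throughout stage $j$, so $\|c\|_1\le4\rho$. The function $H_j$ is coercive, and comparison with $x^\star$ gives $\min H_j\le\lambda_j\rho=\eta_j/2$. Hence it has a minimizer $u$ with $\|u\|_1\le\rho$. An epoch that starts with $H_j>\eta_j$ therefore satisfies

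$$L\|c^0-u\|_1^2\le25L\rho^2\le50\cdot2^je_0,$$

and Lemma 3 applies to it.

It follows that each epoch contracts the expectation of

$$Y=(H_j-\min H_j)\,\mathbf 1\{H_j>\eta_j\}$$

by a factor $4/5$. Initially $Y\le2\eta_j$, and $Y\ge\eta_j/2$ at the end of a failed stage. The stage thus fails with probability at most

$$4\,(4/5)^{7(J-j+1)}\le4^{-(J-j)}.$$

If $j$ is the first stage to fail, the final error is at most $2\eta_j=2^{J-j+1}\eta_J$. If no stage fails, it is at most $\eta_J$. The expected final error is therefore at most

$$\eta_J+\sum_{j=1}^J2^{1-(J-j)}\eta_J\le5\eta_J\le\varepsilon.\qquad∎$$

## D. Proof of Theorem 7

**Part 1.** We hide a variant of the tridiagonal quadratic of Nesterov (2004) among the coordinates. Let

$$m=\min\{\lfloor(K/12)^{1/3}\rfloor,\lfloor N/2\rfloor\}\ge1,\qquad h=\sqrt{12m\varepsilon/L}.$$

Draw a uniformly random sequence of distinct indices $j_1,\dots,j_m$, which we call *links*. In this proof, subscripts on $x$ denote coordinates. Put $f=f_1+f_2$, where

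$$f_1(x)=\frac L4\Big[\frac{(h-x_{j_1})^2}m+\sum_{k=1}^{m-1}(x_{j_k}-x_{j_{k+1}})^2\Big],\qquad f_2(x)=\frac L2\sum_{i\notin\{j_1,\dots,j_m\}}x_i^2 .$$

The Hessian is positive semidefinite with diagonal entries at most $L$, so $L_{\mathcal A}\le L$. The minimizer equals $h$ on the links and $0$ elsewhere. Thus $f^\star=0$, $\varepsilon_0=3\varepsilon$, and $\|x^\star\|_1^2=12m^3\varepsilon/L\le\rho^2$.

By Cauchy–Schwarz, $(h-x_{j_k})^2\le8mf_1(x)/L$ for every $k$. This has two consequences. First,

$$\|x-x^\star\|_1^2\le(8m^3+2N)f(x)/L,$$

so $L/\mu_{\mathcal A}\le4m^3+N\le K+N$. Second, $f(x)\ge\frac32\varepsilon$ whenever $x_{j_m}=0$.

Say that link $k+1$ is *found* when $j_{k+1}$ is probed after link $k$ has been found. Link $0$ counts as found at the start. At a point supported on $j_1,\dots,j_k$, the only other partial derivative that can be nonzero is that of $j_{k+1}$. By induction, all points used by the method are supported on the links found so far.

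Up to the moment when link $k$ is found, the run depends only on $j_1,\dots,j_k$ and the method's own randomness. Given that history, $j_{k+1}$ is uniform among $N-k\ge N/2$ indices. Until it is found, the answers reveal only which indices differ from it. So it is found within the next $N/16$ probes with probability at most $1/8$.

To find all links within $Nm/32$ probes, the method must find at least $m/2$ of them this quickly. By Markov's inequality, this has probability at most $1/4$. With such a budget, the expected error is at least $\frac34\cdot\frac32\varepsilon>\varepsilon$. The same then holds for some fixed choice of links.

**Part 2.** Let $\sigma=12L/K\le L$ and

$$f(x)=\tfrac\sigma2(x_1-\rho)^2+\tfrac L2\sum_{i>1}x_i^2 .$$

Then $\|x^\star\|_1=\rho$, $\varepsilon_0=6\varepsilon$, and $L/\mu_{\mathcal A}=K/12+N-1$. For any penalty, an update keeps the first coordinate in $[0,\rho]$ and increases it by at most $\rho\sigma/L$. After at most $K/24$ steps, this coordinate is at most $\rho/2$. The error is then at least $\sigma\rho^2/8=\frac32\varepsilon$. ∎
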